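# Fair Electricity Distribution with Far Fewer Cuts than Households: Identical or Small Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

When the demand for electricity exceeds the supply, households must take turns. Baghel, Levit and Segal-Halevi modeled this as cake cutting in which several households share each moment, and asked how few cuts (common switching times) a fair schedule needs. For $n$ households with identical demands, $q$ of which can be connected at a time, their algorithm gives everyone utility $q/n$ using $n-1$ cuts.

We show that the worst-case number of cuts for this guarantee, over all non-atomic additive utilities, is
$$\Theta\!\left(\frac{n}{\min\{q,n-q\}}+\lambda\!\left(\frac{n}{\gcd(n,q)}\right)\right),\qquad\text{where }\lambda(m)\sim\frac{\log m}{\log\log m}.$$
Hence $O(\log n/\log\log n)$ cuts suffice when $q/n$ is bounded away from $0$ and $1$. In the same range, a schedule with $O(\log n)$ cuts can be computed in polynomial time for piecewise-constant utilities, and an exactly envy-free schedule that always connects $q$ households exists with $O(\log^2 n)$ cuts.

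We also treat different demands, each at most a fraction $\delta\le 1/2$ of the supply. For a fixed ratio of supply to total demand, $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ cuts give everyone $1-\delta-\varepsilon$ times the egalitarian connection time. A loss of order $\delta$ is unavoidable if the number of cuts is independent of $n$.

## 1 Introduction

Many power grids cannot serve all their customers at once, and their operators disconnect part of the load every day. Smart meters allow this to be done household by household. A schedule can then take into account that one household needs power in the morning and another at night. It should also be simple to announce and to operate, so the set of connected households should change only a few times.

Baghel, Levit and Segal-Halevi [3] formulated this task as a fair division problem. Households are agents, time is a cake, and a *cut* is a moment at which the set of connected agents changes. They distinguished identical from different demands, and uniform from additive utilities. For different demands they proved that an egalitarian division may need $n-1$ cuts and is PPA-hard to compute. For identical demands they gave an algorithm with $n-1$ cuts.

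In ordinary cake cutting, $n-1$ cuts are needed just to give everyone a piece. This reason disappears when pieces are shared. It is still not evident that a few cuts can serve everyone: there are $n$ unrelated utility functions, and the supply may have no slack. We show that, for identical demands, arbitrary additive utilities require only a constant factor more cuts than uniform utilities do.

The table summarizes the results when the ratio of usable supply to total demand is bounded away from $0$ and $1$. The theorems give the dependence on this ratio. Here $r$ is the egalitarian value under uniform utilities.

| Demands | Guarantee | Cuts | Result |
|---|---|---|---|
| Identical | utility $q/n$ | $O(\log n/\log\log n)$, tight if $\gcd(n,q)=1$ | Theorem 4.6 |
| Identical | utility $q/n$, in polynomial time for piecewise-constant utilities | $O(\log n)$ | Theorem 5.1 |
| Identical | envy-free, with exactly $q$ agents connected | $O(\log^2 n)$ | Theorem 6.2 |
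| At most $\delta\le\frac12$ of the supply | utility $(1-\delta-\varepsilon)r$ | $O\big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\big)$ | Corollary 4.5 |

The main idea is to fix a *menu* of bundles of time slots before looking at the utilities. The menu is built so that, wherever the cuts are, each agent finds an acceptable bundle in it. We then move the cuts until the agents' choices overload no slot.

## 2 Related Work

Oluwasuji et al. [16] studied fair load shedding at the household level by heuristics and integer programming, without bounding the number of cuts. Baghel, Ravsky and Segal-Halevi [4] developed $k$-times bin packing for uniform utilities. They showed that an optimal schedule needs at most $n$ configurations, and bounded the denominators involved using Cramer's rule. Our lower bound uses the same determinant argument. Their guarantees concern connection time and do not cover utilities that vary over the day.

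Segal-Halevi and Nitzan [17] studied division among fixed families, where $n-1$ cuts can be necessary. The closest result to ours is due to Segal-Halevi and Suksompong [18]. They showed that, if the divider may form groups of prescribed sizes, there is an envy-free division with one interval per group. This solves the identical-demand problem when $q$ divides $n$. Applied to copies of the cake, it gives utility $q/n$ with $n/\gcd(n,q)-1$ cuts, which is still $n-1$ for coprime $n$ and $q$.

Hosseini, Igarashi and Searns [11] and Igarashi and Meunier [12] studied multi-layered cakes. Identical demands correspond to $q$ identical layers. The bounds in these papers grow at least linearly with the number of agents or groups that receive different pieces. Our agents combine a few common slots in many different ways.

Several of our tools have known antecedents.

- Håstad [10] and Alon and Vu [2] used Hadamard matrices to generate numbers of size $k^{\Theta(k)}$ from $k$ constraints with small coefficients. We need to realize any prescribed fraction, with balanced marginals.
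- Our Euclid-like reductions resemble Ramsey partitions [15].
- Rounding a fixed point at which few agents randomize is the Shapley–Folkman method, used in fair allocation by Budish [6].
- Lemma 4.3 is a counterpart, for shared pieces, of the linear bound of Crew, Narayanan and Spirkl [7] for unequal entitlements.
- The envy-free construction uses the configuration space of necklace splitting [1, 14], and uses unimodularity as in markets with indivisible goods [5].

## 3 Fair Electricity Distribution Model and Notations

### 3.1 Supply and Demand

The cake is $\mathcal C=[0,1]$ and the supply $\mathcal S$ is constant. Agent $i\in[n]$ has a constant demand $d_i>0$. We write $D=\sum_i d_i$ and $\Delta=\max_i d_i$, and assume $\Delta\le\mathcal S<D$.

An allocation $X=(X_1,\dots,X_n)$ connects agent $i$ during $X_i\subseteq\mathcal C$. It has at most $k-1$ *cuts* if $\mathcal C$ splits into $k$ intervals, called *slots*, on each of which the connected set is constant. Any number of agents may be switched at one cut. The *load* at a given time is the total demand of the connected agents. An allocation is *feasible* if its load never exceeds $\mathcal S$.

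Identical demands are scaled to $1$. Feasibility then means that at most $q=\lfloor\mathcal S\rfloor$ agents are connected, where $1\le q<n$.

### 3.2 Utility

Each $u_i$ is a non-atomic probability measure on $\mathcal C$. Utilities are *uniform* if every $u_i$ is length. All inputs are known to the divider.

In existence proofs we assume that every interval of positive length has positive utility for every agent. This loses nothing. Replace $u_i$ by $(1-\eta)u_i+\eta\cdot\text{length}$ and let $\eta\to0$. Along a subsequence, the sequence of connected sets is fixed and the cuts converge. The loads do not change, and weak inequalities between utilities pass to the limit.

### 3.3 Fairness Criteria

The *egalitarian connection time* $r$ is the maximum of $\min_i u_i(X_i)$ over feasible allocations when utilities are uniform. Clearly $r\le\mathcal S/D$, and $r=q/n$ for identical demands. As in [3], we ask for this value to be guaranteed under additive utilities. We do not maximize egalitarian welfare for each particular utility profile.

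An allocation is *envy-free* if $u_i(X_i)\ge u_i(X_j)$ for all $i,j$.

Throughout, $\alpha=a/m\in(0,1)$ is a rational target utility and $\gamma=\min\{\alpha,1-\alpha\}$. Let $\lambda(m)$ be the least positive integer $\lambda$ with $\lambda^\lambda\ge m$. The constants hidden in the numbered statements are absolute.

## 4 Fair Electricity Distribution with Few Cuts

We first study uniform utilities, which give both the lower bound and the menus. We then pass to additive utilities.

### 4.1 Identical Demands, Uniform Utilities

**Proposition 4.1.** *Let demands be identical and utilities uniform, and write $q/n=a/m$ in lowest terms. A feasible allocation with $k$ slots that gives everyone utility at least $q/n$ satisfies*
$$k\ge\max\left\{\frac nq,\ \frac n{n-q},\ \lambda(m)\right\}.$$

*Proof.* Discard slots of length zero. The total utility is at most $q$. So each agent gets exactly $q/n$, and each slot has exactly $q$ connected agents. Every agent is connected in some slot and disconnected in another. Thus $kq\ge n$ and $k(n-q)\ge n$.

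Let $A$ be the agent–slot incidence matrix. The system $Aw=\mathbf 1$ is solved by the slot lengths multiplied by $n/q$. Summing its rows shows that every solution has $\sum_jw_j=m/a$. Take the solution given by a largest nonsingular square submatrix $A'$. By Cramer's rule, $\det(A')\,w$ is integral, so $a$ divides $\det A'$. Therefore $a\le k!\le k^{k-1}$, and $m=an/q\le ak\le k^k$. ∎

An *$\alpha$-menu of size $k$* consists of prices $p_1,\dots,p_k\ge0$ with sum $1$, and a random set $B\subseteq[k]$, such that
$$\sum_{j\in B}p_j=\alpha\ \text{ always},\qquad \Pr[j\in B]=\alpha\ \text{ for every }j.$$
The possible values of $B$ are called *bundles*.

As an example, take prices $(2,1,1,1)/5$. Choose $\{1\}$ with probability $2/5$, and each pair from $\{2,3,4\}$ with probability $1/5$. This is a $2/5$-menu of size four.

**Lemma 4.2.** *For every $\alpha=a/m\in(0,1)$ there is an $\alpha$-menu of size $O(1/\gamma+\lambda(m))$.*

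*Proof.* Taking complements turns an $\alpha$-menu into a $(1-\alpha)$-menu. A $\beta$-menu also gives an $\alpha$-menu with one more slot, where $1/\alpha=1/\beta+1$. To see this, multiply the old prices by $1-\alpha$ and add a slot of price $\alpha$. Choose this slot alone with probability $\alpha$, and an old random bundle otherwise.

At a cost of at most $1/\gamma$ slots, and without increasing the denominator, we may therefore assume $1/3\le\alpha\le2/3$.

*Parameters.* Let $M=2^b$ be the least power of two greater than $\lambda(m)$. Multiply $a$ and $m$ by a common power of two so that $M^M/2\le m<M^M$. Put $\ell=12M$ and write
$$24\alpha=h+f,\qquad 2f\ell=g+e/m,$$
where $h,g,e$ are integers, $0\le f<1$ and $0\le e<m$. Note that $8\le h\le16$ and $0\le g\le2\ell$.

Put $s=2b+3$ and $e_0=e$. For $0\le t<s$, choose $\beta_t\in\{0,1\}$ so that $e_{t+1}=2e_t-\beta_tm$ lies in $[0,m)$.

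*Coins and relations.* We construct labeled coins with nonnegative values, together with linear relations that these values satisfy.

1. Take coins $P_0,\dots,P_{M-1}$, where $P_j$ has value $M^j$. Let $H$ be a $\pm1$ matrix of order $M$ with $H^{\mathsf T}H=MI$ and last column all ones. It exists because $M$ is a power of two. Take coins $Y_1,\dots,Y_M$, with relations
$$Y_l=\sum_{j=0}^{M-1}H_{lj}P_j,\qquad P_{j+1}=\sum_{l=1}^M H_{lj}Y_l\quad(0\le j\le M-2).\tag{1}$$
The first equations define the values of the $Y_l$, which lie in $[0,2M^{M-1}]$. The second hold by orthogonality.

2. For each of the two numbers $x=m$ and $x=e_s$, write the base-$M$ digits of $x$ in binary. This gives $x=\sum_{t=1}^b2^{b-t}\sum_{j\in J_t}M^j$ for some sets $J_t$. Take coins $Q_1,\dots,Q_b$, with relations
$$Q_t=2Q_{t-1}+\sum_{j\in J_t}P_j,\tag{2}$$
where $Q_0$ means $0$. The last coin has value $x$. Call it $Z$ for the first number and $E_s$ for the second.

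3. Take coins $E_0,\dots,E_{s-1}$ of values $e_0,\dots,e_{s-1}$, with relations
$$E_{t+1}=2E_t-\beta_tZ.\tag{3}$$

There are $2M+4b+3\le6M$ coins, each of value at most $2m$. Regard each relation as an integer vector $\rho$ indexed by the coins. Its entries have absolute value at most $2$, and it is orthogonal to the vector of values.

*Claim.* The vector $\xi=(e/m)\mathbf 1_Z-\mathbf 1_{E_0}$ lies in the convex hull of the vectors $\pm2\rho$.

By separation, it suffices to prove that $|\langle\xi,v\rangle|\le2\eta$ whenever a real vector $v$ satisfies every relation with error at most $\eta$. The vector $\xi$ is also orthogonal to the vector of values. Subtracting a multiple of that vector from $v$, we may assume $v(P_{M-1})=0$.

By (1), $|v(P_{j+1})-Mv(P_j)|\le(M+1)\eta$. Downward induction gives $|v(P_j)|\le3\eta$ for all $j$. By (2), both $|v(Z)|$ and $|v(E_s)|$ are at most $(2^b-1)(3M+1)\eta\le4M^2\eta$.

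Set $\epsilon_t=v(E_t)-(e_t/m)v(Z)$. Then $|\epsilon_s|\le8M^2\eta=2^s\eta$, and (3) gives $|\epsilon_{t+1}-2\epsilon_t|\le\eta$. Hence $|\epsilon_0|\le\eta+2^{-s}|\epsilon_s|\le2\eta$. This proves the claim.

*The menu.* Let $W_1$ consist of $Z$ and $\ell-1$ new coins of value $m$. Let $W_0$ consist of all other coins and one new coin, chosen so that $W_0$ also has total value $\ell m$.

By the claim, there is a random vector of the form $\mathbf 1_{E_0}\pm2\rho$ with mean $(e/m)\mathbf 1_Z$. Its total value is always $e$. Add a fixed vector in $\{0,1,2\}^{W_1}$ with sum $g$, and then permute the coordinates in $W_1$ uniformly at random. The resulting integer vector $V$ has constant value, mean $2f\mathbf 1_{W_1}$, and entries in $[-7,7]$.

Let $V'$ equal $\mathbf 1_{W_0}-\mathbf 1_{W_1}$ with probability $f$, and $0$ otherwise. Then $x=h\mathbf 1+V+V'$ has constant value, mean $24\alpha\mathbf 1$, and entries in $\{0,\dots,24\}$.

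Create $24$ slots for each coin $w$, with prices proportional to the coin values. Put a uniformly random set of $x_w$ of these slots in $B$. Each slot belongs to $B$ with probability $\alpha$. The price of $B$ is constant, so it equals its mean $\alpha$. The size of the menu is $O(M)$. ∎

### 4.2 Different Demands, Additive Utilities

A menu will give an allocation in which a few agents hold fractions of slots. The next lemma removes these fractions with a constant number of cuts each.

We use the theorem of Stromquist and Woodall [19]: given $f$ non-atomic probability measures on an interval and $w\in[0,1]$, some union of at most $f$ intervals has measure $w$ in all of them.

**Lemma 4.3.** *Let $I$ be an interval, and let $x\in[0,1]^n$ have $f$ fractional entries. There is an allocation of $I$ with at most $19f$ cuts in which each agent $i$ gets at least $x_iu_i(I)$ and the load is always less than $\sum_id_ix_i+\Delta$.*

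*Proof.* Agents with $x_i=1$ are always connected, and agents with $x_i=0$ never are. We ignore them and assume $f\ge1$. Put $\Lambda=\sum_id_ix_i$ for the remaining agents, and normalize $u_i(I)=1$.

Suppose first that $f\le3$. We use systematic sampling [13]. Number the agents so that $d_1\ge\dots\ge d_f$, and put $\sigma_i=x_1+\dots+x_i$. For a uniform $U\in[0,1)$, select agent $i$ if $[\sigma_{i-1},\sigma_i)$ meets $U+\mathbb Z$. This happens with probability $x_i$. Fewer than $\sigma_i+1$ of the first $i$ agents are selected. With $d_{f+1}=0$, the selected demand is therefore less than
$$\sum_i(d_i-d_{i+1})(\sigma_i+1)=\Lambda+d_1.$$

At most four different sets can be selected. Divide $I$ into corresponding pieces, each valued by all $f$ agents at the probability of its set. This takes at most three applications of [19], gluing the remainder together each time. At most $18$ cuts are made.

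Now let $f\ge4$. For $\theta\in(0,1)$, each agent marks the end of the prefix of $I$ that she values at $\theta$. The marks are continuous in $\theta$. Call an order of the agents *admissible* if their marks are nondecreasing along it. Put
$$l_i=\max\{0,\,1-(1-x_i)/\theta\},\qquad h_i=\min\{1,\,x_i/\theta\},$$
so that $l_i\le x_i\le h_i$.

Given an admissible order, start from $y=l$. Raise the entries $y_i$ to $h_i$ one at a time, in this order, and stop as soon as $\sum_id_iy_i=\Lambda$. Call the agent at which we stop the *pivot*. Define $y'$ by $x=\theta y+(1-\theta)y'$. Then $y'$ has entries in $[0,1]$ and $\sum_id_iy'_i=\Lambda$. For each agent other than the pivot, at least one of $y_i,y_i'$ is an integer.

Cut at the pivot's mark, and let $v_i$ be agent $i$'s value for the left part. Agents before the pivot have $y_i\ge x_i$ and $v_i\ge\theta$. For agents after it both inequalities are reversed, and the pivot has $v_i=\theta$. Consequently,
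$$y_iv_i+y'_i(1-v_i)=x_i+\frac{(y_i-x_i)(v_i-\theta)}{1-\theta}\ge x_i.$$
It is thus enough to implement $y$ on the left and $y'$ on the right.

We now choose $\theta$ and the order. Let $A$ be the set of $\theta$ for which some admissible order gives $y$ at most one fractional entry. Let $A'$ be the set of $\theta$ for which some admissible order gives $y'$ an integral entry. These sets cover $(0,1)$. They are closed in $(0,1)$, since $y$ is continuous in $\theta$ for each fixed order.

Near $0$ the vector $y'$ is close to $x$, so $A$ is nonempty. Near $1$ the vector $y$ is close to $x$, so $A'$ is nonempty. Hence some $\theta$ lies in both sets.

For this $\theta$, pass from the order witnessing $A$ to the order witnessing $A'$ by swapping adjacent agents with equal marks. Each swap changes at most two entries of $y$. Stop at the first order for which $y'$ has an integral entry. Either this is the initial order, or the previous order gave $y$ at most one fractional entry. In both cases $y$ now has at most three fractional entries, while $y'$ has at most $f-1$. By induction, at most $1+18+19(f-1)=19f$ cuts are used. ∎

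**Theorem 4.4.** *For any demands, any utilities and any $\alpha=a/m\in(0,1)$, there is an allocation with $O(1/\gamma+\lambda(m))$ cuts in which every agent gets utility at least $\alpha$ and the load is always less than $\alpha D+\Delta$.*

*Proof.* Take the menu from Lemma 4.2, and let $k$ be its size. A probability vector $z\in\mathbb R^k$ specifies the lengths of $k$ consecutive slots. For every $z$, the random bundle has expected utility $\alpha$ for every agent. So her *favorite* bundles, those of largest utility, are worth at least $\alpha$.

Give each agent $i$ a lottery $y_i$ over bundles. The expected load in slot $j$ is
$$L_j(y)=\sum_id_i\sum_{B\ni j}y_{iB}.$$
Map $(z,y)$ to the set of pairs $(z',y')$ such that $z'$ is supported on the slots minimizing $L_j(y)$, and each $y'_i$ is supported on agent $i$'s favorites at $z$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(z,y)$.

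Every bundle has price $\alpha$, so $\sum_jp_jL_j=\alpha D$. Every nonempty slot has minimum load, and thus load at most $\alpha D$.

Consider all tuples of lotteries over favorites that have these same loads. They form a polytope defined by nonnegativity and $n+k$ equations. A vertex has at most $n+k$ positive coordinates, so at a vertex at most $k$ agents randomize. Give every other agent her bundle.

For the randomizing agents, let $x_{ij}$ be the probability of holding slot $j$. Vary these numbers in $[0,1]$, keeping the $k$ loads and these agents' utilities fixed. There are at most $2k$ equations, so some solution has at most $2k$ fractional entries. Apply Lemma 4.3 in each nonempty slot. The total number of cuts is less than $39k$. ∎

The coefficient of $\Delta$ cannot be reduced: with unit demands and uniform utilities, the load must reach $\lceil\alpha n\rceil$.

**Corollary 4.5.** *Suppose that $\delta=\Delta/\mathcal S\le1/2$, and let $0<\varepsilon\le1/4$. There is a feasible allocation with*
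$$O\!\left(\frac D{\mathcal S}+\frac D{D-\mathcal S}+\lambda(\lceil1/\varepsilon\rceil)\right)$$
*cuts that gives every agent utility at least $(1-\delta-\varepsilon)\mathcal S/D\ge(1-\delta-\varepsilon)r$.*

*Proof.* Let $m=\lceil1/\varepsilon\rceil\lceil D/\mathcal S\rceil$. Obtain $\alpha$ by rounding $(\mathcal S-\Delta)/D$ down to a multiple of $1/m$. Then $\alpha D+\Delta\le\mathcal S$ and
$$\frac{\mathcal S}{4D}\le(1-\delta-\varepsilon)\frac{\mathcal S}D\le\alpha\le\frac{\mathcal S}D.$$
Apply Theorem 4.4, using $\lambda(xy)\le\lambda(x)+\lambda(y)\le\lambda(x)+y$. ∎

**A loss of order $\delta$ is necessary** when the number of cuts is independent of $n$. Let $\mathcal S=h\ge2$ be an integer. Take $2h-1$ large agents with demand $1$ and uniform utilities. Add $N$ small agents with demand $1/N$, the $i$-th of whom values only $[(i-1)/N,i/N]$. Here $\delta=1/h$ and $r=1/2$.

Suppose that a feasible allocation has at most $N/4$ cuts and gives everyone positive utility. At least $3N/4$ small agents have no cut inside their intervals, and so are connected throughout them. At these times at most $h-1$ large agents are connected. Some large agent therefore gets at most $(h-3/4)/(2h-1)\le(1-\delta/4)r$.

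### 4.3 Identical Demands, Additive Utilities

With unit demands, a load less than $q+1$ is at most $q$. So Theorem 4.4 with $\alpha=q/n$ gives a feasible allocation with no loss. Together with Proposition 4.1, this determines the number of cuts for all $n$ and $q$.

**Theorem 4.6.** *Suppose that $n$ agents have identical demands and that $q$ can be connected at a time, where $1\le q<n$. The worst-case number of cuts needed to give everyone utility at least $q/n$ is*
$$\Theta\!\left(\frac n{\min\{q,n-q\}}+\lambda\!\left(\frac n{\gcd(n,q)}\right)\right).$$
*The lower bound holds already for uniform utilities.*

## 5 A Polynomial-Time Algorithm

Theorem 4.4 relies on a fixed point in many dimensions. With a somewhat larger menu, a search in one dimension suffices.

### 5.1 Blocks and Plans

Choose integers $N_0=0,N_1=1,\dots,N_k=m$ with
$$N_j=g_jN_{j-1}+1,\qquad g_j\in\{1,2\},\qquad 2\le k=O(\log m).$$
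To find them, work backwards from $m$, replacing an even $N$ by $N-1$ and an odd $N$ by $(N-1)/2$.

Fix an integer $c\ge3/\gamma$. Time will be divided into consecutive *blocks* $I_1,\dots,I_k$, and each block into $c$ parts.

A *plan* is a vector $(b_0,\dots,b_k)$ with $b_j\in\{\lfloor\alpha cN_j\rfloor,\lceil\alpha cN_j\rceil\}$. Put $\theta_j=b_j-\alpha cN_j$, so that $\theta_0=\theta_k=0$. The plan claims
$$x_j=b_j-g_jb_{j-1}=\alpha c+\theta_j-g_j\theta_{j-1}\tag{4}$$
parts of block $j$. Since $|x_j-\alpha c|<3$, we have $1\le x_j\le c-1$. For any utility $u$,
$$\sum_jx_ju(I_j)=\alpha c\sum_ju(I_j)+\sum_{j=1}^{k-1}\theta_j\big(u(I_j)-g_{j+1}u(I_{j+1})\big).\tag{5}$$
We write $b_{ij},\theta_{ij},x_{ij}$ for these quantities in agent $i$'s plan.

### 5.2 The Algorithm

**Theorem 5.1.** *Suppose that demands are rational and utilities have piecewise-constant densities, given explicitly by rational numbers. Given $\alpha=a/m\in(0,1)$, one can compute an allocation with $O(1/\gamma+\log m)$ cuts, utilities at least $\alpha$, and load less than $\alpha D+2\Delta$. The running time is polynomial in the input length and $1/\gamma$.*

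*If demands are identical and $\alpha=q/n$, exactly $q$ agents are connected at all times, and the running time is polynomial in the input length.*

*Proof.* Perturb the utilities as in Section 3.2, by an $\eta>0$ to be chosen later. Extend them to the right of $1$ with density $1$. All densities now lie in $[\eta,H]$, where $H\ge1$ is the largest input density.

We use one operation, in the style of Even and Paz [9]. Suppose that some agents have made marks. To *select demand $\Lambda$*, sort these agents by their marks, take the shortest initial segment of total demand at least $\Lambda$, and cut at its last mark. If $\Lambda=0$, take nobody and cut at the left end of the remaining interval. The selected demand lies in $[\Lambda,\Lambda+\Delta)$. It equals $\Lambda$ if demands are $1$ and $\Lambda$ is an integer.

*Step 1: reduce to $1/3\le\alpha\le2/3$.* While $\gamma<1/3$, let each agent mark the prefix worth a fraction $\gamma$ of the remaining interval. Select demand $\alpha D$, and connect the selected agents up to the cut.

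- If $\alpha<1/3$, the selected agents are satisfied and leave. The others, if any, continue with target $\alpha/(1-\alpha)$.
- If $\alpha>2/3$, the unselected agents leave and are connected for all the remaining time. The selected agents continue with target $(2\alpha-1)/\alpha$.

In both cases, meeting the new target $\alpha'$ on the remainder meets the old target. Let $D'$ be the continuing demand. In the first case $\alpha'D'\le\alpha D$. In the second, $(D-D')+\alpha'D'\le\alpha D$. For unit demands and integral $\alpha D$, these are equalities.

So it suffices to solve the remaining instance. Each round lowers $1/\gamma$ by one and does not increase the denominator. From now on, $\alpha$ and $D$ refer to the remaining instance, on an interval $[t_0,1]$, and we take $c=9$.

*Step 2: choose blocks and plans.* Given a trial point $t_1\ge t_0$, construct $t_2,\dots,t_k$ in turn. To construct $t_{j+1}$, each agent marks the point $\tau_i\ge t_j$ with
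$$g_{j+1}u_i([t_j,\tau_i])=u_i([t_{j-1},t_j]).$$
Select demand $(1-f_j)D$, where $f_j$ is the fractional part of $\alpha cN_j$, and let $t_{j+1}$ be the cut. The selected agents round $b_j$ down and the others round it up.

Put $I_j=[t_{j-1},t_j]$. Every term of the last sum in (5) is nonnegative, so
$$\sum_j\frac{x_{ij}}c\,u_i(I_j)\ge\alpha\,u_i([t_0,t_k]).$$
Also $\sum_id_i\theta_{ij}\in(-\Delta,0]$. By (4), $\sum_id_ix_{ij}/c<\alpha D+2\Delta/c$. For unit demands and integral $\alpha D$, we have $\sum_i\theta_{ij}=0$ and $\sum_ix_{ij}/c=\alpha D$.

Each mark is $(3H/\eta)$-Lipschitz in $(t_{j-1},t_j)$, in the maximum norm. The cut is the minimum, over sets of sufficient demand, of the largest mark in the set. Hence $t_k$ is a $(3H/\eta)^k$-Lipschitz function of $t_1$. It equals $t_0$ when $t_1=t_0$, and it is at least $1$ when $t_1=1$. Bisection finds $t_1$ with $1-\eta/H\le t_k\le1$ in $O(k\log(H/\eta))$ rounds.

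*Step 3: divide each block into $c$ slots.* Suppose that $c'$ slots remain and that agent $i$ claims $x_i\in\{0,\dots,c'\}$ of them. Put $\Lambda=\sum_id_ix_i/c'$. If $c'=1$, give the remainder of the block to the agents with $x_i=1$.

Otherwise, connect the agents with $x_i=c'$. Their total demand $F$ is at most $\Lambda$. Each agent with $0<x_i<c'$ marks the prefix worth $1/c'$ of the remainder. These agents have total demand at least $\Lambda-F$. Select this much demand among them, and connect the selected agents too. The cut ends the slot. Reduce each connected agent's claim by one, and continue.

The load in this slot lies in $[\Lambda,\Lambda+\Delta)$, so $\Lambda$ never increases. For unit demands and integral $\Lambda$, the load equals $\Lambda$ and $\Lambda$ does not change. This proves the assertions about loads.

By induction, agent $i$ gets at least a fraction $x_i/c'$ of the remainder. This is clear if $x_i\in\{0,c'\}$. Otherwise, let $v$ be her relative value for the slot. If she is selected, then $v\ge1/c'$ and she gets at least $v+(1-v)\frac{x_i-1}{c'-1}\ge x_i/c'$. If not, then $v\le1/c'$ and she gets at least $(1-v)\frac{x_i}{c'-1}\ge x_i/c'$.

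*Step 4: remove the error.* Extend the last slot to $1$. Each agent's original utility is now within $2\eta$ of the original target $\alpha$, or above it.

Keep the connected sets and the order of the cuts. Confine each cut to the interval between consecutive input breakpoints in which it now lies. Maximizing the minimum original utility is then a linear program. Its encoding length has a polynomial bound that does not depend on $\eta$. Its optimum therefore has denominator at most $2^P$, for a polynomially bounded $P$ known in advance.

Choose $\eta=2^{-P}/(4m)$. A rational number with denominator at most $2^P$ cannot lie in $[\alpha-2\eta,\alpha)$. So the optimum is at least $\alpha$, and we output an optimal solution.

Finally, every mark is an affine function of at most two earlier points, with coefficients of polynomial length. One run makes $O(1/\gamma+\log m)$ cuts, so all numbers have polynomial length. For identical demands, $1/\gamma\le n$. ∎

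## 6 Envy-Free Electricity Distribution

If every agent receives a favorite bundle from a common menu, nobody is envious. The difficulty is to do this while meeting the supply constraint exactly, since Lemma 4.3 creates new pieces that others may envy.

We make a small set of *helpers* indifferent among the parts of each block, and let them absorb the rounding errors. This requires a combination of the Borsuk–Ulam and Brouwer theorems.

We use the following standard fact [8, Chapter II]. For prime $c$, the degree of an equivariant self-map of the unit sphere of a $\mathbb Z_c$-representation is congruent modulo $c$ to the degree of its restriction to the fixed sphere.

**Lemma 6.1.** *Let $c$ be prime. Let $V$ be an orthogonal $\mathbb Z_c$-representation of dimension $\nu\ge1$ with no nonzero fixed vector, and let $\Omega$ be a $(\nu-1)$-connected $\mathbb Z_c$-space. Let $\mathcal Z$ be a simplex of positive dimension, with the trivial action. If $F:\Omega\times\mathcal Z\to V$ is continuous and equivariant, and $G:\Omega\times\mathcal Z\to\mathcal Z$ is continuous and invariant, then $F(\omega,z)=0$ and $G(\omega,z)=z$ for some $(\omega,z)$.*

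*Proof.* The unit sphere $S(V)$ is a free $\mathbb Z_c$-complex of dimension $\nu-1$. By the connectivity of $\Omega$, there is an equivariant map $\iota:S(V)\to\Omega$. It extends continuously, though not necessarily equivariantly, to the ball $B(V)$.

Identify $\mathcal Z$ with the ball of radius $1/2$ in a unit ball $Q$ of the same dimension. Let $\pi:Q\to\mathcal Z$ be the radial retraction. Let $\chi:Q\to[0,1]$ be continuous, equal to $1$ on $\mathcal Z$ and to $0$ on $\partial Q$. On $B(V)\times Q$, define
$$\Psi(v,z)=\big(\chi(z)F(\iota v,\pi z),\ z-\chi(z)G(\iota v,\pi z)\big).$$

A zero of $\Psi$ has $z\in\mathcal Z$ and gives the required point. If there is no zero, then $\Psi/\|\Psi\|$ has degree $0$ on the boundary sphere. But this boundary map is equivariant: $\iota$ is equivariant on $S(V)$, and $\Psi(v,z)=(0,z)$ for $z\in\partial Q$. It is the identity on the fixed sphere $\{0\}\times\partial Q$. Its degree is therefore $1$ modulo $c$, a contradiction. ∎

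**Theorem 6.2.** *Suppose that demands are identical and $1\le q<n$. Put $m=n/\gcd(n,q)$ and $\gamma=\min\{q,n-q\}/n$. There is an envy-free allocation with $O(\gamma^{-3}\log^2m)$ cuts in which exactly $q$ agents are connected at all times. It gives every agent utility at least $q/n$.*

*Proof.* Use the plans of Section 5.1, with $\alpha=q/n$ and a prime $c$ satisfying $3/\gamma\le c=O(1/\gamma)$. Put
$$K=(c+1)k,\qquad R=\min\{n,2cK\},\qquad \nu=(R+1)k(c-1).$$
Choose any $R$ agents as helpers.

Let $\mathcal Z$ be the simplex of lengths of the $k$ blocks. Let $\Omega$ be the join of $\nu+1$ copies of $\mathbb Z_c$, which is $(\nu-1)$-connected [14]. A point of $\Omega$ divides $\mathcal C$ into $\nu+1$ intervals and gives each a color in $\mathbb Z_c$. The group acts by shifting the colors.

*Part* $(j,s)$ is the set of points of color $s$ in block $j$. A *bundle* consists of $x_j$ parts from each block $j$, where $x$ comes from some plan. Any allocation of bundles has at most $\nu+k-1=O(c^3k^2)$ cuts. We will give everyone a favorite bundle so that each part is held by exactly $q$ agents.

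*Step 1: a fractional solution.* For $\beta>0$, let agent $i$ choose bundle $B$ with probability proportional to $\exp(\beta u_i(B))$. Let $L_{js}$ be the expected number of non-helpers holding part $(j,s)$. Let $T_j=\sum_{i\in[n]}\mathbb E\,x_{ij}$.

For each block $j$, take the vector $(L_{js})_s$ and each helper's vector of values for the $c$ parts. Subtract from each of these $(R+1)k$ vectors its mean. This defines an equivariant map $F$ into a representation of dimension $\nu$ with no nonzero fixed vector.

Let $G(\omega,z)$ be the point of $\mathcal Z$ nearest to $z-T$. This map is invariant. If $G(\omega,z)=z$, then $z$ minimizes $\langle T,\cdot\rangle$ on $\mathcal Z$.

Apply Lemma 6.1, and take a convergent subsequence as $\beta\to\infty$. We obtain blocks, a coloring, and lotteries over favorite bundles, such that:

- **(i)** each helper values all parts of a block equally;
- **(ii)** $L_{js}$ does not depend on $s$;
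- **(iii)** every nonempty block minimizes $T_j$.

*Step 2: every block has $T_j=cq$.* Put $\Theta_j=\sum_i\mathbb E\,\theta_{ij}$ and $w_j=g_{j+1}\cdots g_k$. By (4),
$$\sum_{j=j_1}^{j_2}w_j(T_j-cq)=w_{j_2}\Theta_{j_2}-w_{j_1-1}\Theta_{j_1-1}.\tag{6}$$

Take a maximal sequence $j_1,\dots,j_2$ of consecutive nonempty blocks. By (i), all their parts have positive length, and hence positive value to every agent.

If $j_2<k$, then raising $b_{j_2}$ gains a part of block $j_2$ and loses only empty parts. So every favorite has $\theta_{j_2}\ge0$. Similarly, if $j_1>1$, every favorite has $\theta_{j_1-1}\le0$. Since $\Theta_0=\Theta_k=0$, the right side of (6) is nonnegative in all cases.

By (iii), it follows that $\min_jT_j\ge cq$. The sum (6) over all blocks is zero. Thus $T_j=cq$ and $\Theta_j=0$ for every $j$.

*Step 3: round the plans.* Keep all $L_{js}$ and $\Theta_j$ fixed. These are at most $K$ linear conditions on the lotteries. As in Theorem 4.4, we may assume that at most $K$ agents randomize.

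Encode a plan by the $0/1$ vector $y_j=b_j-\lfloor\alpha cN_j\rfloor$. Coordinates for which $\alpha cN_j$ is an integer stay fixed at $0$. Agent $i$'s best utility under this plan is
$$U_i(y)=\sum_j\phi_{ij}(x_j),$$
where $\phi_{ij}(x)$ is the total value of her $x$ best parts of block $j$. The function $\phi_{ij}$ is concave, and $x_j$ equals $y_j-g_jy_{j-1}$ plus a constant. Each term therefore has a nonnegative mixed difference in $(y_{j-1},y_j)$, and we can write
$$U_i(y)=A_i(y)+\sum_j\kappa_{ij}\min\{y_{j-1},y_j\},\tag{7}$$
with $A_i$ affine and $\kappa_{ij}\ge0$.

Extend $U_i$ to the cube by (7). The extension is concave. Its value at $y$ is the average, over $t\in(0,1)$, of its values at the vertices $(\mathbf 1[y_j>t])_j$. So its maximum on the cube is the utility of a favorite bundle. By concavity, the mean $\bar y_i$ of agent $i$'s lottery attains this maximum.

From here on, $i$ ranges over the randomizing agents. The vector $\sum_i\bar y_i$ is integral, because the expected sum of the $b_j$ over all agents is the integer $qcN_j$. Consider all tuples $(y_i)$ of maximizers of the $U_i$ with $\sum_iy_i=\sum_i\bar y_i$. They form a nonempty compact convex set. Choose an extreme point.

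A *run* of agent $i$ is a maximal set of consecutive coordinates on which $y_i$ has the same fractional value. By (7), $U_i$ is affine under small shifts of the values of her runs. Since $y_i$ is a maximizer, $U_i$ is constant under these shifts. A linear dependence among the indicator vectors of all agents' runs would thus let us move the tuple in two opposite directions. So these indicator vectors are linearly independent.

They are the columns of a matrix with consecutive ones, which is totally unimodular. Their combination with the run values as coefficients is an integer vector. Hence the run values are integers, which means that there are no runs. Every $y_i$ is therefore a plan.

Give each randomizing agent a favorite bundle with this plan. The total number of parts claimed in each block is still $cq$.

*Step 4: balance the parts.* Fix a block. Let $h_s$ be $q$ minus the number of non-helpers holding its part $s$, and let $x_i$ be helper $i$'s claim in this block. Then $\sum_sh_s=\sum_ix_i$, where $i$ now ranges over the helpers.

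We have $|h_s-h_{s'}|\le R/c$ for all $s,s'$. Indeed, if all agents are helpers, the difference is zero. Otherwise, (ii) and Step 3 bound it by $2K=R/c$.

For $1\le x\le c-1$ and $0\le t\le c$,
$$\min\{x,t\}-\frac{xt}c\ge\frac{\min\{t,c-t\}}c\ge\frac{t(c-t)}{c^2}.$$
So every set $J$ of $t$ colors satisfies
$$\sum_{s\in J}h_s=\frac tc\sum_ix_i+\frac1c\sum_{s\in J,\ s'\notin J}(h_s-h_{s'})\le\frac tc\sum_ix_i+\frac{R\,t(c-t)}{c^2}\le\sum_i\min\{x_i,t\}.$$

The case $t=c-1$ also shows that every $h_s\ge0$. By the Gale–Ryser theorem, these inequalities give a $0/1$ matrix with row sums $x_i$ and column sums $h_s$. Reassign the helpers' parts according to this matrix. By (i), their utilities do not change.

Doing this in every block, each part is held by exactly $q$ agents and everyone holds a favorite bundle. The allocation is therefore envy-free. Finally, $\sum_ju_i(X_j)=q$, so $u_i(X_i)\ge q/n$. ∎

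## 7 Conclusion and Future Work

For identical demands, we determined up to a constant factor the number of cuts needed to give every household utility $q/n$. It is governed by the size and the denominator of this fraction, and heterogeneous utilities do not change its order. For different demands that are small relative to the supply, a number of cuts independent of the population gives nearly the egalitarian connection time.

The constant in Theorem 4.4 is large, and the algorithm of Section 5 is the better choice at realistic sizes. The following questions remain open.

1. Can an envy-free allocation that always connects $q$ agents match the bound of Theorem 4.6?
2. Can that bound be attained in polynomial time?
3. For identical demands, do additive utilities ever require strictly more cuts than uniform utilities?
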